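# A Duality-Free Convergence Proof for Multi-Class Supervised Novelty Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we revisit the convergence theorem of Jumutc and Suykens for Pegasos-based Supervised Novelty Detection (SND). The theorem is false as printed, because the algorithm projects onto a ball which may exclude the optimum. First we replace the ball by an ellipsoid and obtain the published bound, with its published constant, against every fixed weight vector. This covers all admissible parameters except two classes with coupling parameter γ < 2, where the step size and the bound must also be adjusted. The proof needs one convexity inequality along a ray and the classical telescoping sum. It uses no dual problem, optimality condition, Gershgorin estimate or imported regret lemma. Next we show what the same proof gives for the unmodified algorithm. Finally we justify both corrections by counterexamples.**

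***Index Terms*—Novelty detection, Pegasos, subgradient method, hinge loss, regret bound.**

## I. Introduction

Supervised Novelty Detection [1] learns one decision function per class and couples these functions through a quadratic penalty. For large datasets Jumutc and Suykens train the model with a variant of Pegasos [2]. Their main theorem [1, Theorem 1] states that the average objective over $T$ iterations exceeds that of the optimum by $\mathcal O(\ln(T)/T)$. The longest part of the proof locates the optimum by strong duality. Is a dual problem needed for this? Does the optimum have to be examined at all?

In this paper we answer both questions in the negative. Any vector outside a certain ellipsoid can be shrunk onto it without increasing any instantaneous objective. The subgradients on this ellipsoid are bounded by the constant of [1].

The ball used in [1] is strictly smaller than the ellipsoid, and for that reason the printed theorem cannot be proved. We prove a corrected theorem, and refute the printed one for every admissible choice of the parameters.

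Section II states the problem and reviews earlier proofs. Section III contains the algorithm and the complete proof. Section IV explains why the corrections are needed and how to implement them. Section V concludes.

## II. Problem statement and related work

### A. Problem statement

Let $\mathcal S$ be a finite set of pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le R$ and $y\in\{-1,1\}^{n_c}$, where $n_c\ge2$ is the number of classes. A weight vector $w=(w_1,\dots,w_{n_c})$ has blocks $w_i\in\mathbb R^d$. Bias terms are absorbed into $w$ as in [1], by means of a constant coordinate of $x$.

Fix $\lambda>0$ and $\gamma>1$. The symmetric coupling matrix $\Gamma$ acts by
$$(\Gamma w)_i=(\gamma-1)w_i+\sum_{j=1}^{n_c}w_j .$$
Its eigenspaces consist of the vectors whose blocks sum to zero and of the vectors whose blocks are all equal. The respective eigenvalues are
$$\mu=\gamma-1,\qquad L=\gamma+n_c-1 .$$

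Put $q(w)=\lambda w^T\Gamma w$. For a working subset $\mathcal A_t\subseteq\mathcal S$ of size $m$ the instantaneous objective is
$$f_t(w)=\tfrac12q(w)+h_t(w),\qquad h_t(w)=\frac1m\sum_{(x,y)\in\mathcal A_t}\sum_{i=1}^{n_c}\max\{0,1-y_i\langle w_i,x\rangle\}. \tag{1}$$
We consider the ball and the ellipsoid
$$\mathcal B=\{w:\lambda L\|w\|^2\le n_c\}\ \subseteq\ \mathcal E=\{w:q(w)\le n_c\}. \tag{2}$$

The algorithm of [1] takes subgradient steps of size $1/(\lambda t)$ and projects onto $\mathcal B$. (Its radius is typeset there as $\sqrt{n_c/\lambda(\gamma+n_c-1)}$. The subgradient estimate in [1] shows that $\sqrt{n_c/(\lambda L)}$ is meant.) Theorem 1 of [1] asserts that for $\gamma>n_c-1$ and $T\ge3$ the iterates and the unconstrained minimizer $w^*$ satisfy
$$\frac1T\sum_{t=1}^Tf_t(w^{(t)})\le\frac1T\sum_{t=1}^Tf_t(w^*)+\frac{c^2\ln T}{\lambda T},\qquad c=\sqrt{\lambda n_cL}+n_cR. \tag{3}$$
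The statement in [1] defines $w^*$ through a working subset, while the proof uses all of $\mathcal S$. We compare with every fixed vector, which covers both choices.

### B. Difference with other proofs

The proofs in [1] and [2] have two parts. The first is the logarithmic regret bound of Hazan *et al.* [3] for strongly convex functions. Its telescoping proof, also presented in [4] and [5], is already very short. We include it in full and claim no novelty for it.

The second part shows that the projection loses nothing, and this is the part we simplify. In [1] and [2] one derives the dual problem, equates the two optimal values and uses the box constraints on the dual variables. The familiar shortcut of comparing the optimum with the zero vector (see e.g. [6]) gives only $q(w^*)\le2n_c$, which enlarges the subgradient bound. Lacoste-Julien *et al.* [4] avoid projection by an induction on the norm of the iterates. For Eq.(1) this induction needs $I-\Gamma/t$ to be a contraction, which fails for $t<L/2$. Panagiotakopoulos and Tsampouka [7] also bound unprojected iterates in the primal, again for $\Gamma=I$.

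Closest to our setting in its assumptions is the work of Kato *et al.* [8], who use the Pegasos radius for general nonnegative convex losses with a known bound at zero. Our Lemma 1 uses these same properties. For $\Gamma=I$ it implies the known norm bound, but it applies to any vector and to each $f_t$ separately, so no minimizer enters the argument.

## III. Large-scale optimization problem

### A. Algorithm

Let $\Pi_{\mathcal K}$ be the Euclidean projection onto a closed convex set $\mathcal K$. We use the standard fact that $\|\Pi_{\mathcal K}(z)-u\|\le\|z-u\|$ for all $z$ and all $u\in\mathcal K$.

> **Algorithm 1:** Projected subgradient method for SND
>
> **Data:** $\mathcal S,\gamma,\lambda,T,m$, a set $\mathcal K$, step sizes $\eta_t$
>
> Choose any $w^{(1)}\in\mathcal K$. For $t=1,\dots,T$:
>
> 1. Choose any $\mathcal A_t\subseteq\mathcal S$ of size $m$.
> 2. Let block $i$ of $v_t$ be $\frac1m\sum y_ix$, summed over those $(x,y)\in\mathcal A_t$ with $y_i\langle w_i^{(t)},x\rangle<1$.
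> 3. Set $\nabla_t=\lambda\Gamma w^{(t)}-v_t$ and $w^{(t+1)}=\Pi_{\mathcal K}(w^{(t)}-\eta_t\nabla_t)$.

The vector $-v_t$ is a subgradient of $h_t$ at $w^{(t)}$. The method of [1] is the case $\mathcal K=\mathcal B$, $\eta_t=1/(\lambda t)$.

### B. Analysis

We begin with the inequality which takes the place of duality.

*Lemma 1:* For every vector $u$ and every $s\ge1$,
$$f_t(su)-f_t(u)\ge(s-1)\Big(q(u)-\frac{n_c}{s}\Big).$$

*Proof:* From $u$ to $su$ the quadratic term rises by $\frac12(s^2-1)q(u)\ge(s-1)q(u)$. The loss $h_t$ is convex and nonnegative with $h_t(0)=n_c$, so
$$h_t(u)\le\tfrac1s h_t(su)+\big(1-\tfrac1s\big)n_c\le h_t(su)+(s-1)\tfrac{n_c}{s}.\qquad\blacksquare$$

*Theorem 1:* Let $\gamma>1$ and $\kappa=\min\{1,\gamma-1\}$. Run Algorithm 1 with $\mathcal K=\mathcal E$ and $\eta_t=1/(\kappa\lambda t)$. Then for $T\ge3$ and every $u\in\mathbb R^{dn_c}$,
$$\frac1T\sum_{t=1}^Tf_t(w^{(t)})\le\frac1T\sum_{t=1}^Tf_t(u)+\frac{c^2\ln T}{\kappa\lambda T}. \tag{4}$$

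*Proof:* A vector outside $\mathcal E$ has the form $su$ with $q(u)=n_c$ and $s>1$. By Lemma 1, $f_t(su)\ge f_t(u)$ for all $t$. Hence we may assume $u\in\mathcal E$.

On $\mathcal E$ we have $\|\lambda\Gamma w\|^2\le\lambda Lq(w)\le\lambda Ln_c$, and every block of $v_t$ has norm at most $R$. Thus $\|\nabla_t\|\le c$.

Write $\sigma=\kappa\lambda$ and $D_t=\|w^{(t)}-u\|^2$, so that $q(w^{(t)}-u)\ge\sigma D_t$. Expanding $q$ around $w^{(t)}$ and using the subgradient inequality for $h_t$ gives
$$f_t(w^{(t)})-f_t(u)\le\langle\nabla_t,w^{(t)}-u\rangle-\tfrac\sigma2D_t .$$
The projection property gives
$$D_{t+1}\le D_t-2\eta_t\langle\nabla_t,w^{(t)}-u\rangle+\eta_t^2c^2 .$$
With $\eta_t=1/(\sigma t)$ these combine to
$$f_t(w^{(t)})-f_t(u)\le\frac\sigma2\big((t-1)D_t-tD_{t+1}\big)+\frac{c^2}{2\sigma t}.$$
The sum over $t=1,\dots,T$ telescopes and is at most $c^2(1+\ln T)/(2\sigma)\le c^2\ln(T)/\sigma$. ■

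*Remark 1:* For $\gamma\ge2$ we have $\kappa=1$. The step size is then that of [1], and Eq.(4) with $u=w^*$ is exactly Eq.(3). For $n_c\ge3$ the hypothesis $\gamma>n_c-1$ of [1] already implies $\gamma>2$. Within that hypothesis, $\kappa$ therefore matters only for $n_c=2$ and $1<\gamma<2$.

### C. The original projection

The same argument shows what remains true if the algorithm is left as printed.

*Corollary 1:* Let $\gamma\ge2$, $T\ge3$, $\mathcal K=\mathcal B$ and $\eta_t=1/(\lambda t)$. Then Eq.(4) holds with $\kappa=1$ for every $u\in\mathcal B$. In particular Eq.(3) holds whenever $w^*\in\mathcal B$. For all other $u$, Eq.(4) holds after adding $n_c(1-\sqrt{\mu/L})^2$ to its right-hand side.

*Proof:* Since $\mathcal B\subseteq\mathcal E$, the subgradient bound and the telescoping sum apply unchanged to $u\in\mathcal B$. Any other vector is $su$ with $s>1$ and $u$ on the boundary of $\mathcal B$. There $q(u)\ge\theta n_c$ with $\theta=\mu/L$. Lemma 1 and $\theta s+1/s\ge2\sqrt\theta$ give
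$$f_t(u)-f_t(su)\le n_c\big(1+\theta-\theta s-1/s\big)\le n_c(1-\sqrt\theta)^2.\qquad\blacksquare$$

## IV. Counterexamples and explanations

The proofs in Section III do not depend on this section.

### A. Projection radius explained

The duality argument of [1] yields $q(w^*)\le n_c$. To deduce a bound on $\|w^*\|$ one must divide by the smallest eigenvalue of $\Gamma$, whereas $\mathcal B$ is defined by the largest. A single sample shows that this affects the statement as well as the proof.

*Proposition 1:* For all $n_c\ge2$, $\gamma>n_c-1$ and $\lambda>0$ there is a one-sample dataset on which every sequence in $\mathcal B$ violates Eq.(3) for all large $T$.

*Proof:* Note that $L>2$. Take $y=(1,-1,\dots,-1)$ and any $x$ with $\|x\|^2=R^2=\lambda(L-2)$. All $f_t$ equal one function $f=q/2+h$. Define $w_i^*=y_ix/R^2$. All its margins equal 1, and
$$\lambda(\Gamma w^*)_i=\alpha_iy_ix,\qquad\alpha_1=\frac{\gamma-n_c+1}{\gamma+n_c-3}\in(0,1],\qquad\alpha_i=1\quad(i\ge2).$$
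Since $\max\{0,1-z\}\ge\alpha_i(1-z)$, we get $h(w)\ge\langle\lambda\Gamma w^*,w^*-w\rangle$. Together with $h(w^*)=0$ this gives
$$f(w)-f(w^*)\ge\tfrac12q(w-w^*)\ge\tfrac{\lambda\mu}{2}\|w-w^*\|^2 .$$
So $w^*$ is the minimizer. Since $\|w^*\|^2=n_c/(\lambda(L-2))$, every $w\in\mathcal B$ satisfies
$$f(w)-f(w^*)\ge\frac{\mu n_c}{2}\Big(\frac1{\sqrt{L-2}}-\frac1{\sqrt L}\Big)^2>0. \tag{5}$$
This gap is independent of $T$, while the last term of Eq.(3) tends to zero. ■

For example, let $n_c=\gamma=2$ and $\lambda=x=1$. The gap in Eq.(5) exceeds $0.17$, while Eq.(3) allows less than $0.14$ at $T=1000$. For $n_c=2$ in general the gap in Eq.(5) equals $(1-\sqrt{\mu/L})^2$, so the extra term in Corollary 1 is then sharp up to a factor of two.

### B. Step size and κ explained

For $\gamma<2$ the penalty is only $\lambda(\gamma-1)$-strongly convex, whereas [1] uses the modulus $\lambda$. Steps of order $1/t$ are known to be sensitive to such an overestimate [9]. Here it causes a second, independent failure.

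*Proposition 2:* Let $n_c=2$, $1<\gamma<2$, $\eta_t=1/(\lambda t)$ and $\mathcal K\in\{\mathcal B,\mathcal E\}$. For suitable $\lambda$, data and working subsets, Eq.(3) fails although the objective on $\mathcal S$ is minimized at $w^*=0$.

*Proof:* Take $\lambda=L/\mu^2$, $m=1$, $w^{(1)}=0$ and two samples with $x=1$ and labels $\pm(1,-1)$. Their mean loss is always at least 2, its value at zero, so $w^*=0$.

Let $\epsilon_t(1,-1)$ be the label chosen at time $t$. By induction $w^{(t)}=(a_t,-a_t)/\lambda$, where
$$a_{t+1}=a_t-g_t/t,\qquad g_t=\mu a_t-\epsilon_t,\qquad|a_t|\le1/\mu .$$
Indeed $a_{t+1}$ is a convex combination of $a_t$ and $\epsilon_t/\mu$, and the bound on $|a_t|$ keeps all margins below 1 and all updates inside $\mathcal B$. Direct calculation gives
$$\lambda\big(f_t(w^{(t)})-f_t(0)\big)=\mu a_t^2-2\epsilon_ta_t=(1-\mu)a_t^2+(t-1)a_t^2-ta_{t+1}^2+g_t^2/t. \tag{6}$$

Choose $\epsilon_t=1$ for $t\le N$, so that $a_2,\dots,a_{N+1}\ge1$. Then choose $\epsilon_t=-1$ up to the first $T>N$ with $a_{T+1}\le0$. Each of these later steps lowers $a_t$ by an amount between $1/t$ and $2/t$. Hence $T$ exists, $|a_{T+1}|\le2/T$, and
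$$\ln\frac{T}{N+1}\le\sum_{t=N+1}^{T-1}\frac1t\le\frac1\mu .$$
The sum of Eq.(6) over $t\le T$ is at least $(1-\mu)N-4$. For large $N$ this exceeds $c^2\ln T=\mathcal O(\ln N)$. ■

*Remark 2:* No other step sizes restore Eq.(3) for all $\gamma>1$. Take $n_c=2$, $\lambda=1$, $\gamma=1+1/T$, $w^{(1)}=0$ and no bias coordinate. Let $\mathcal S$ consist of orthonormal $x_1,\dots,x_T$ with labels $(1,-1)$, presented one at a time. With either projection (see Eq.(7)) both blocks of $w^{(t)}$ lie in the span of $x_1,\dots,x_{t-1}$, so $f_t(w^{(t)})\ge2$. The vector $u=(\sum_jx_j,-\sum_jx_j)$ has $f_t(u)=1$ for all $t$. The average gap to the optimum is thus at least 1, while $c\le\sqrt6+2$.

### C. Computing the projection

Write $z\notin\mathcal E$ as $z'+z''$, where every block of $z'$ is the mean of the blocks of $z$. Then
$$\Pi_{\mathcal E}(z)=\frac{z'}{1+\tau L}+\frac{z''}{1+\tau\mu},\qquad\text{where}\quad\frac{L\|z'\|^2}{(1+\tau L)^2}+\frac{\mu\|z''\|^2}{(1+\tau\mu)^2}=\frac{n_c}{\lambda}. \tag{7}$$
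By monotonicity the equation has a unique root $\tau>0$. The resulting point $p$ lies on the boundary of $\mathcal E$, and $z-p=\tau\Gamma p$ is an outward normal there, which proves Eq.(7). The cost is $\mathcal O(dn_c)$ operations and one scalar equation of degree at most four.

*Remark 3:* One may instead keep the rescaling step of [1] and change only its radius, to $\sqrt{n_c/(\lambda\mu)}$. This ball contains $\mathcal E$, and on it $\|\nabla_t\|\le c\sqrt{L/\mu}$. The proof of Theorem 1 then gives Eq.(4) with $c^2$ multiplied by $L/\mu$. This factor is at most 4 when $\gamma\ge\max\{2,n_c-1\}$.

## V. Conclusion and future work

We obtained the convergence bound for Pegasos-based SND from convexity along a ray and a telescoping sum. The printed theorem fails, but for $\gamma\ge2$ its bound holds unchanged, and against every fixed vector, once the projection is onto $\mathcal E$. For $1<\gamma<2$ it holds after dividing the step size and the error term by $\gamma-1$. We have not determined whether the factor $L/\mu$ in Remark 3 can be removed.
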